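# Extrapolation horizons for noisy processes on spatial graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers square integrable processes on finitely many copies of the time axis, connected through common half-lines. Every branch has a spectrum gap, and one branch is observed with noise of size $\varepsilon$. The gaps are assumed to be finite unions of intervals, bounded except possibly for the observed branch, and separated for branches that share a half-line. It is shown that a frequency $\xi$ can be extrapolated to the distance $\sigma(\xi)\log(1/\varepsilon)$, and asymptotically no further. Here $\sigma$ is the normal derivative of a harmonic measure on a Riemann surface glued from half-planes along the gaps. If all gaps are bounded, integrals around loops are recovered with a Hölder error whose optimal exponent is either 1 or a saddle value of the same harmonic measure. For gaps that merely have positive measure, the horizon can collapse after one junction. An application is given to one-sided Nyquist sampling of a band-limited branch whose future is not shared.

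## 1. Introduction

Dokuchaev [6, 7] introduced branched processes as a model for forecasting with branching scenarios. Such a process is a family $x_1,\dots,x_m\in L_2(\mathbf R)$ whose members coincide on prescribed sets. Suppose that each branch has a spectrum gap and that the branches are connected through common half-lines. Then the past of $x_1$ determines the whole family: it determines $x_1$, hence a half-line of each neighbouring branch, hence these branches, and so on. Under conditions given in [7], families with gaps are also dense among all branched processes.

The present paper asks how much of the graph can be recovered if the observations are inexact. The following case shows the difficulty.

- Two trajectories merge, so that $x_1(t)=x_2(t)$ for $t>0$. The past of $x_1$ is measured with error $\varepsilon$, and the past of $x_2$ is required. The uniqueness proof extrapolates forward along $x_1$ and then backward along $x_2$. Its second step needs the entire common future, on which the first step gives no uniformly small error.

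For a single line, much is known. Predictors for processes with a gap are constructed in [5]. Logarithmic ranges of stable extrapolation for band-limited and entire functions appear in Landau [12] and in Batenkov, Demanet and Mhaskar [4]. The stability of analytic continuation from a part of the boundary is governed by the two-constants theorem; sharp forms and related extremal problems are treated in [2, 3, 11]. Trefethen [17] quantifies the loss of accuracy in continuation along a channel. For branched processes, the results of [6, 7] are qualitative, and we know of no stability estimate that passes through successive junctions.

Our approach replaces each half-line of the graph by a half-plane of complex frequencies, and joins these half-planes along the gaps. Under Conditions 1 and 2 below, one harmonic function on the resulting surface gives the following.

1. It gives the exact recoverable part of the time-frequency plane on every branch, on the time scale $\log(1/\varepsilon)$ (Theorem 1). This scale does not depend on the number of junctions.
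2. For bounded gaps, it gives the exact Hölder exponents for integrals around loops (Theorem 2).
3. For gaps of width $2\delta$ with fixed centres, it gives a horizon of order $\delta^{2\ell-1}$ after $\ell$ extrapolations, with an explicit constant. For gaps placed next to each other, the order is $\delta$ for every fixed $\ell$ (Theorem 3).

Gaps of positive measure suffice for uniqueness, but Theorem 4 shows that they do not suffice for a logarithmic horizon.

The main obstacle is that a branched process does not define a single-valued function on the surface. Loops create unknown additive periods, and these need not be of size $\varepsilon$. We suppress them by differentiating a large number of times. The lower bounds use the classical quenching function of Carleman, Goluzin and Krylov [1], with its periods corrected by a bounded factor, as in Widom's work [19].

Section 2 contains the definitions, and Section 3 the main results. Section 4 treats sampling. The proofs are collected in Section 5, and Section 6 lists the cases left open.

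## 2. Definitions and background facts

We write $X(\omega)=\hat x(\omega)=\int e^{-i\omega t}x(t)\,dt$. The filter with transfer function $g$ is denoted by $g(D)$. The space of continuous functions on $\mathbf R$ vanishing at infinity is $C_0$. Throughout, $N=\log(1/\varepsilon)$.

Let $\Gamma$ be a set of pairs $(d,k)$ from $\{1,\dots,m\}$, and let $I_{d,k}\subset\mathbf R$ be Borel sets.

**Definition 1** ([7]). A *branched process* is a family $x=\{x_d\}_{d=1}^m\subset L_2(\mathbf R)$ of complex valued functions with $x_d=x_k$ a.e. on $I_{d,k}$ for all $(d,k)\in\Gamma$. These families form a space $\mathcal L$ with the norm $\|x\|=\max_d\|x_d\|_{L_2}$. For $G=(G_1,\dots,G_m)$, the subspace $\mathcal L^G$ is defined by $X_d=0$ a.e. on $G_d$ for all $d$.

This is the case of identity gluing operators in [7]. If $\Gamma$ is a tree, gluing with shifts and reflections of time reduces to it by reparametrizing the branches.

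Suppose that, for some $L>0$, each $I_{d,k}$ either contains or misses $(L,\infty)$, and likewise for $(-\infty,-L)$. Any larger $L$ can then be used as well. Give branch $d$ a *future end* $d^+$ and a *past end* $d^-$. Identify $d^+$ with $k^+$ if $I_{d,k}\supset(L,\infty)$, identify past ends similarly, and extend by transitivity. The *graph of ends* has the ends as vertices and the branches as edges. We write $d\sim v$ if $v$ is an end of $d$.

**Condition 1.** A number $L$ as above exists, and the graph of ends is connected.

**Condition 2.** Each $G_d\ne\mathbf R$ is a nonempty finite union of open intervals with disjoint closures. The sets $G_2,\dots,G_m$ are bounded. If $d\neq k$ have a common end, then $\overline G_d\cap\overline G_k=\emptyset$.

Both conditions are assumed everywhere, except that Theorem 4 drops Condition 2. The narrow gaps constructed in [7] satisfy Condition 2. If two branches with a common end had overlapping gaps, they would coincide by fact (A) below.

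The branch $x_1$ is observed on a set $O$, where $O=(-\infty,0)$ or $O=\mathbf R$. The *observed ends* are $1^-$ in the first case and $1^\pm$ in the second. A branch is *hidden* if neither of its ends is observed.

**Definition 2.** For a bounded linear map $A$ on $\mathcal L^G$, the optimal recovery error is
$$
\mathcal E_\varepsilon(A)=\inf_\Psi\ \sup\big\{\|Ax-\Psi(y)\|:\ x\in\mathcal L^G,\ \|x\|\le1,\ \|y-x_1\|_{L_2(O)}\le\varepsilon\big\},
$$
where $\Psi$ ranges over all maps, linear or not.

Let $e_\varepsilon(A)=\sup\{\|Ax\|: x\in\mathcal L^G,\ \|x\|\le1,\ \|x_1\|_{L_2(O)}\le\varepsilon\}$. Then
$$
e_\varepsilon(A)\le\mathcal E_\varepsilon(A)\le 2e_\varepsilon(A).\tag{1}
$$
For the first inequality, test $\pm x$ with $y=0$. For the second, apply $A$ to any admissible process that fits the data.

**Definition 3.** Assign to each future end a copy of the lower half-plane, and to each past end a copy of the upper half-plane. These copies are called *sheets*. The *spectral surface* $\Sigma$ is obtained by joining the sheets $d^-$ and $d^+$ along $G_d$ for every $d$. Let $S\subset\Sigma$ be the union of the unobserved sheets and the gaps of the hidden branches.

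Thus $\Sigma$ contains a copy of each slit plane $\Pi_d=\mathbf C\setminus(\mathbf R\setminus G_d)$. Each component of $S$ is the interior of a compact bordered Riemann surface. The border coordinate is $\sqrt{z-p}$ at an endpoint $p$ of a hidden gap, and $1/z$ at infinity.

Let $u$ be the bounded harmonic function on $S$ with boundary value 1 on the non-hidden gaps and 0 on the rest of the border, finitely many points excepted. Put $u=1$ on $\Sigma\setminus S$. Then $u$ is continuous on $\Sigma$, and it is positive by connectedness. Its restriction to $\Pi_d$ is denoted by $u_d$.

**Definition 4.** The *horizon* of an unobserved end $v$ is
$$
\sigma_v(\xi)=\frac1\pi\sum_{d\sim v}\int_{G_d}\frac{u_d(\omega)}{(\omega-\xi)^2}\,d\omega,\qquad \xi\in\mathbf R.\tag{2}
$$
For an observed end, $\sigma_v\equiv\infty$. We set
$$
R_d=\{(s,\xi)\in\mathbf R^2:\ -\sigma_{d^-}(\xi)<s<\sigma_{d^+}(\xi)\}.
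$$

**Proposition 1.**

1. The function $\sigma_v$ is positive and lower semicontinuous, so $R_d$ is open. If $a<\sigma_v(\xi_0)$, then $u(z)\ge a|\operatorname{Im}z|$ near $\xi_0$ on the sheet $v$.
2. For unobserved $v$, the value $\sigma_v(\xi)$ is finite exactly when $\xi\notin\bigcup_{d\sim v}\overline G_d$. It is then the inner normal derivative of $u$ at $\xi$.

We use the following standard facts.

**(A)** A function $F$ in the Hardy space $H^2$ of a half-plane satisfies $|F(z)|\le C\|F\|\,|\operatorname{Im}z|^{-1/2}$. It is zero if its boundary values vanish on a set of positive measure [8].

**(B)** The upper semicontinuous regularization of the supremum of a locally bounded family of subharmonic functions is subharmonic. So is a finite decreasing limit of subharmonic functions. A subharmonic function that is constant on an open half-disc inside its domain has the same value at the centre. For bounded functions, the maximum principle allows finitely many exceptional boundary points [15].

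**(C)** On a noncompact Riemann surface there are holomorphic 1-forms with arbitrarily prescribed periods (Behnke–Stein; see [10, §28]).

**(D)** If $B\subset[-L,L]$ has positive measure, then $|p(0)|\le C^n\|p\|_{L_2(B)}$ for all polynomials $p$ of degree less than $n$, with $C=C(B,L)$. This follows from the Remez inequality [16].

## 3. Main results

Let $\mathcal N_\varepsilon$ be the set of families $x\in L_2(\mathbf R)^m$ with gaps $G$ and $\|x\|\le1$ that have two properties. Branches with a common end agree on the corresponding half-line $\pm t>L$, and the norm on each observed half-line of this kind is at most $\varepsilon$. For such a family, the Carleman transform
$$
\Phi_d(z)=\frac1{2\pi i}\int\frac{X_d(\omega)}{z-\omega}\,d\omega=
\begin{cases}\int_0^\infty e^{-izt}x_d(t)\,dt,&\operatorname{Im}z<0,\\[2pt]
-\int_{-\infty}^0e^{-izt}x_d(t)\,dt,&\operatorname{Im}z>0,\end{cases}
$$
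is holomorphic in $\Pi_d$, and $X_d(\omega)=\Phi_d(\omega-i0)-\Phi_d(\omega+i0)$. The functions $\Phi_d$ need not agree on common sheets. Nevertheless, their high derivatives obey a two-constants estimate.

**Lemma 1.** Let $n=\lceil N/\sqrt{\log N}\,\rceil$. As $\varepsilon\to0$,
$$
|\Phi_d^{(n)}(z)|/n!\le \exp\big(-Nu_d(z)+o(N)\big),
$$
uniformly in $x\in\mathcal N_\varepsilon$ and locally uniformly in $z\in\Pi_d$.

This leads to a description of the recoverable region.

**Theorem 1.** Let Conditions 1 and 2 hold. Let $f,g\in C_0$, $1\le d\le m$, and
$$
(A_\varepsilon x)(t)=f(t/N)\,(g(D)x_d)(t).
$$
Then, with the convention $\sup\emptyset=0$,
$$
\lim_{\varepsilon\to0}\mathcal E_\varepsilon(A_\varepsilon)=\sup_{(s,\xi)\notin R_d}|f(s)g(\xi)|.\tag{3}
$$

In other words, the content of $x_d$ at frequency $\xi$ is recovered with vanishing error between the times $-N\sigma_{d^-}(\xi)$ and $N\sigma_{d^+}(\xi)$. Outside this range, the observations asymptotically do not reduce the worst-case error at all. The horizons depend on the gluing only through the graph of ends; the positions of the junctions play no role.

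**Example 1.** Take the merging trajectories of Section 1, with $G_2=(-1,1)$ and $G_1=(a,b)$, where $1<a<b<\infty$. Here $S=\Pi_2$, and $\sqrt{(z-1)/(z+1)}$ maps $S$ onto a half-plane. Let $\rho(\xi)$ be the positive value of this root for $|\xi|>1$. The Poisson formula gives
$$
\sigma_{2^\pm}(\xi)=\frac{\rho'(\xi)\,(\rho(b)-\rho(a))}{\pi\,(\rho(\xi)\mp\rho(a))\,(\rho(\xi)\mp\rho(b))},
$$
where $\xi\notin[a,b]$ is required for the upper sign.

**Remark 1.** Suppose that some branches other than the first are deleted, and that the remaining graph of ends is connected. By the maximum principle, $u$ can only decrease. It decreases strictly on each component of the new surface $S$ to which a deleted branch was attached. So an extrapolation that follows one chain of branches and ignores the others is, in general, not optimal.

Loops carry quantities that can be recovered with a Hölder error. Call $c\in\mathbf C^m$ *balanced* if $\sum_{d\sim v}c_d=0$ for every end $v$. For such $c$, the function $\sum_d c_dx_d$ vanishes outside $[-L,L]$, and we define the *loop integral*
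$$
\Lambda_c(x)=\int_{\mathbf R}\sum_d c_dx_d(t)\,dt .
$$
Let $Z^0$ be the space of all $c$ such that $\sum c_dx_d=0$ for every $x\in\mathcal L$. Its elements are balanced.

For a closed curve $\gamma\subset\Sigma$, let $c_d(\gamma)$ be the signed number of its crossings of $G_d$ from $d^-$ to $d^+$. The vector $c(\gamma)$ is balanced. Let $Z_\lambda$ be the span of the vectors $c(\gamma)$ with $\gamma\subset\{u>\lambda\}$, and put
$$
\kappa(c)=\sup\{\lambda\in(0,1):\ c\in Z^0+Z_\lambda\}.
$$

**Theorem 2.** Let Conditions 1 and 2 hold, let all gaps be bounded, and let $c\notin Z^0$ be balanced. Then $0<\kappa(c)\le1$ and
$$
\mathcal E_\varepsilon(\Lambda_c)=\varepsilon^{\kappa(c)+o(1)}.
$$
If $\kappa(c)<1$, then $\kappa(c)$ is the value of $u$ at a critical point in $S$.

**Example 2.** Let $m=2$ and $x_1=x_2$ outside $[0,1]$; this loop is considered in [7]. Let $O=(-\infty,0)$, $G_1=(-b,-a)$ and $G_2=(a,b)$, where $0<a<b<\infty$. Then $\int_0^1(x_1-x_2)\,dt$ is recovered with the optimal exponent
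$$
\kappa=\frac2\pi\arcsin\frac{b-a}{b+a}.
$$
Indeed, $u$ is the harmonic measure of $G_1\cup G_2$ in the lower half-plane. In the variable $z-ab/z$ it becomes the harmonic measure of $(a-b,b-a)$. Hence $u\ge\kappa$ on the semicircle $|z|=\sqrt{ab}$, which joins the gaps, and $u\le\kappa$ on the negative imaginary axis, which separates them.

The approximating processes in [7] have narrow gaps. For these, the horizons can be computed on any graph.

**Theorem 3.** Let Condition 1 hold, and let $v$ be an end at distance $\ell\ge1$ from the set of observed ends.

1. Let $G_d=(\omega_d-\delta,\omega_d+\delta)$, where the centres are fixed and are distinct for branches with a common end. Let $\xi\ne\omega_d$ for $d\sim v$. Then, as $\delta\to0$,
$$
\sigma_v(\xi)=\frac4\pi\Big(\frac\delta2\Big)^{2\ell-1}\sum_{(d_1,\dots,d_\ell)}\frac{1+O(\delta)}{(\omega_{d_\ell}-\xi)^2\prod_{j=1}^{\ell-1}(\omega_{d_j}-\omega_{d_{j+1}})^2}.
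$$
The sum is over the paths of length $\ell$ from an observed end to $v$.
2. Let $G_d=\omega_0+\delta G_d^0$, where the fixed sets $G_d^0$ are bounded and satisfy Condition 2. For $\xi\ne\omega_0$,
$$
\sigma_v(\xi)=a_v\,\delta\,(\xi-\omega_0)^{-2}(1+O(\delta)),\qquad a_v>0.
$$

Since $u\le1$, formula (2) shows that the order $\delta$ is the best possible for gaps of total length $O(\delta)$ that stay away from $\xi$.

On a single line, every gap of positive measure gives a horizon of order at least $N$. This follows from the two-constants theorem and the contour argument of Lemma 4 below, with $P=0$. The corresponding statement after a junction is false. A different phenomenon that separates intervals from sets of positive measure in half-line problems is studied by Malman [13].

**Theorem 4.** Let $m=2$, $I_{1,2}=(0,\infty)$ and $O=(-\infty,0)$. Let $G_1$ be a bounded interval, and let $J$ be a compact interval disjoint from $\overline G_1$. Let $\theta>0$, and let $T(\varepsilon)\to\infty$ as $\varepsilon\to0$, however slowly. There is a compact set $G_2\subset J$ with $\operatorname{mes}(J\setminus G_2)<\theta$ such that, for every $g\in C_0$,
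$$
\liminf_{\varepsilon\to0}\ \mathcal E_\varepsilon\big(x\mapsto \mathbb 1_{[-T(\varepsilon),0]}\,g(D)x_2\big)\ \ge\ \sup_{\xi\notin J}|g(\xi)|.
$$

## 4. Applications: sampling at the Nyquist rate

Let $G_1=\mathbf R\setminus[-\Omega,\Omega]$. The samples $\{x_1(k\tau)\}_{k\le0}$ determine a single band-limited function if $\tau<\pi/\Omega$ [9, 18], but not if $\tau=\pi/\Omega$. The sampling theorem of [7] accordingly assumes oversampling. For scenarios that split off from the past of $x_1$, oversampling is unnecessary.

**Theorem 5.** Let Conditions 1 and 2 hold with $m\ge2$ and $G_1=\mathbf R\setminus[-\Omega,\Omega]$. Assume that no other branch has the end $1^+$. Let $0<\tau\le\pi/\Omega$.

1. The samples $\{x_1(k\tau)\}_{k\le0}$ determine $x\in\mathcal L^G$.
2. In Definition 2, let the data be these samples with an error of $\ell_2$-norm at most $\varepsilon$. Let $d\ge2$, and let $f,g\in C_0$ with $g=0$ outside $[-\Omega,\Omega]$. Then (3) holds, with the same region $R_d$ as for $O=(-\infty,0)$.

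Thus, within the band, the other branches have the same horizons under Nyquist sampling as under continuous observation of the past.

## 5. Proofs

Constants $C$ do not depend on $\varepsilon$ or on the process. For the integer $n$ of Lemma 1, any fixed $C$, and small $\varepsilon$,
$$
C^n=e^{o(N)},\qquad C^n/n!\le\varepsilon^2.\tag{4}
$$
A *core function* is an entire function $E(z)=\int_{-L}^Le^{-izt}e(t)\,dt$ with $\|e\|_{L_2}\le C$. By (4), it satisfies $|E^{(n)}|/n!\le\varepsilon^2$ on any fixed bounded set when $\varepsilon$ is small. We also use Taylor's identity
$$
\frac{d}{d\zeta}\sum_{j<n}F^{(j)}(\zeta)\frac{(z-\zeta)^j}{j!}=n(z-\zeta)^{n-1}\frac{F^{(n)}(\zeta)}{n!}.\tag{5}
$$

*Proof of Proposition 1.* For an observed end the claims are trivial. On an unobserved sheet $v$, the Poisson formula reads
$$
\frac{u(z)}{|\operatorname{Im}z|}=\frac1\pi\sum_{d\sim v}\int_{G_d}\frac{u_d(\omega)}{|\omega-z|^2}\,d\omega .
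$$
The right side is lower semicontinuous on $\mathbf C$ by Fatou's lemma, and it is continuous off the closed gaps. This proves everything except the divergence of (2) on the closed gaps.

Divergence is clear inside a gap and at the endpoints of a non-hidden gap. At an endpoint $p$ of a hidden gap, Hopf's lemma in the coordinate $\sqrt{z-p}$ gives $u_d(\omega)\ge C^{-1}|\omega-p|^{1/2}$ for $\omega\in G_d$ near $p$. So (2) diverges there too. $\square$

*Proof of Lemma 1.* For $x\in\mathcal N_\varepsilon$, consider the subharmonic functions
$$
q_{d,\varepsilon,x}=N^{-1}\log\max\big(|\Phi_d^{(n)}|/n!,\ \varepsilon\big)\quad\text{on }\Pi_d .
$$
They have three properties, uniformly in $x$ and locally uniformly in $z$.

- We have $-1\le q_{d,\varepsilon,x}\le o(1)$. Indeed, $\Phi_d$ is locally bounded by the Cauchy–Schwarz inequality, and Cauchy's estimates and (4) apply.
- On a sheet common to $d$ and $k$, the difference $\Phi_d-\Phi_k$ is a core function. Hence $|q_{d,\varepsilon,x}-q_{k,\varepsilon,x}|\le N^{-1}\log(1+\varepsilon)$.
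- On an observed sheet, $\Phi_d$ is a core function plus an $H^2$ function of norm $O(\varepsilon)$. Hence $q_{d,\varepsilon,x}\to-1$ there.

Let $U_{d,\varepsilon'}$ be the upper semicontinuous regularization of
$$
\sup\{q_{d,\varepsilon,x}:\ \varepsilon<\varepsilon',\ x\in\mathcal N_\varepsilon\}.
$$
By (B), as $\varepsilon'\downarrow0$ these functions decrease to a subharmonic function $U_d$ with values in $[-1,0]$. By the second property, the $U_d$ agree on common sheets. They therefore define one subharmonic function $U$ on $\Sigma$.

By the third property, $U=-1$ on the observed sheets. By (B), $U=-1$ on the non-hidden gaps as well. Since $U$ is upper semicontinuous and nonpositive, the upper limit of $U+u$ is nonpositive at all but finitely many border points of $S$. The maximum principle gives $U\le-u$ on $\Sigma$.

Finally, the functions $U_{d,\varepsilon'}+u_d$ are upper semicontinuous and decrease to a nonpositive limit. On a compact set they are therefore eventually smaller than any given positive number. $\square$

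Three more lemmas are needed. Let $H_v$ be the Fourier image of $L_2(L,\infty)$ for a future end $v$, and of $L_2(-\infty,-L)$ for a past end. Multiplication by a bounded holomorphic function on the sheet $v$ preserves $H_v$. For a family $F=\{F_v\}$ with $F_v\in H_v$, put
$$
[F]_d=F_{d^+}-F_{d^-}.
$$
The functions $[F]_d$ are the Fourier transforms of a process $x^F\in\mathcal L$ that vanishes on $[-L,L]$.

**Lemma 2.** Let $\varphi_d\in L_2(G_d)$, and let $\|\varphi\|$ be the largest of their norms.

1. There is a family $F$, zero at the observed ends, with $\|F_v\|\le C\|\varphi\|$ and $[F]_d=\varphi_d$ on $G_d$ for all hidden $d$.
2. There is $x\in\mathcal L$ with $\|x\|\le C\|\varphi\|$ and $X_d=\varphi_d$ on $G_d$ for all $d$.

*Proof.* Let $P_v$ be the orthogonal projection onto $H_v$. Let $P_0$ be the projection onto the Fourier image $H_0$ of $L_2(-L,L)$. Then $P_{d^+}+P_{d^-}+P_0=I$.

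If $G_d$ is bounded, then $\mathbb 1_{G_d}P_0$ is Hilbert–Schmidt. Off the diagonal, $P_v$ has a kernel of modulus $1/(2\pi|\omega-\omega'|)$. By Condition 2, $\mathbb 1_{G_d}P_v\mathbb 1_{G_k}$ is therefore Hilbert–Schmidt for distinct $d,k\sim v$.

For statement 1, let $TF=\{[F]_d|_{G_d}\}$, where $d$ runs over the hidden branches and $F$ is indexed by the unobserved ends. For statement 2, let $T(F,E)=\{([F]_d+E)|_{G_d}\}_{d=1}^m$, where all ends are used and $E\in H_0$. In both cases, $TT^*$ is the identity plus a compact operator.

If $T^*\varphi=0$, then $P_v\sum_{d\sim v}\varphi_d=0$ for every end involved. So the inverse transform of this sum vanishes on a half-line. The sum itself vanishes on an interval, because finitely many disjoint closed proper subsets cannot cover $\mathbf R$. By (A), the sum is zero. Its terms have disjoint supports, so $\varphi=0$.

Hence $TT^*$ is invertible, and $T^*(TT^*)^{-1}$ is a bounded right inverse of $T$. $\square$

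**Lemma 3.** There is a holomorphic function $W=W_\varepsilon$ on $S$ with
$$
C^{-1}\varepsilon^{u}\le|W|\le C\varepsilon^{u}.\tag{6}
$$
If $\sigma_v(\xi_0)<\infty$, then its boundary values on the sheet $v$ near $\xi_0$ satisfy
$$
\frac{W(\omega)}{W(\xi_0)}=\exp\Big(\mp iN\sigma_v(\xi_0)(\omega-\xi_0)+O\big(N|\omega-\xi_0|^2+|\omega-\xi_0|\big)\Big),\tag{7}
$$
with the upper sign for a future end.

*Proof.* Treat each component of $S$ separately. Attach collars to its border, and let $\{\gamma_j\}$ be a basis of its integral homology. By (C), the enlarged surface has holomorphic forms $\alpha_j$ with $\int_{\gamma_k}\alpha_j=i\delta_{jk}$.

The holomorphic form $2\partial u$ has purely imaginary periods. Choose $\theta_j\in[0,2\pi)$ so that the periods of $\sum\theta_j\alpha_j-2N\partial u$ lie in $2\pi i\mathbf Z$. The exponential of a suitable primitive is a single-valued function $W$ with
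$$
\log|W|=-Nu+\sum_j\theta_j\operatorname{Re}\int\alpha_j .
$$
The functions $\operatorname{Re}\int\alpha_j$ are single-valued and continuous on the compact bordered surface. This gives (6).

By reflection and Proposition 1, near $\xi_0$ the function $u$ is the real part of a holomorphic function $\pm i\sigma_v(\xi_0)(z-\xi_0)+O(|z-\xi_0|^2)$. This gives (7). $\square$

We use the Gaussian wave packet transform (see [14])
$$
(\mathcal Bx)(s,\xi)=b_N\int X(\omega)\,e^{iNs\omega-N(\omega-\xi)^2}d\omega
=b_N\sqrt{\frac\pi N}\int x(t)\,e^{i\xi(Ns-t)-(t-Ns)^2/(4N)}dt .
$$
Here $b_N$ is the constant multiple of $N^{3/4}$ for which $\mathcal B:L_2(\mathbf R)\to L_2(\mathbf R^2)$ is an isometry. For $f,g\in C_0$,
$$
\|\mathcal B\,g(D)-g(\xi)\mathcal B\|\to0,\qquad\|\mathcal B\,f(t/N)-f(s)\mathcal B\|\to0.\tag{8}
$$
Indeed, by Plancherel's theorem in $s$, the square of the first norm is at most the supremum over $\omega$ of a Gaussian average of $|g(\omega)-g(\xi)|^2$. This Gaussian has mean $\omega$ and variance $1/(4N)$, so uniform continuity applies. The second limit follows in the same way from the second formula for $\mathcal B$.

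**Lemma 4.** For every compact $K\subset R_d$, we have $\sup_K|\mathcal Bx_d|\to0$ as $\varepsilon\to0$, uniformly in $x\in\mathcal N_\varepsilon$.

*Proof.* It suffices to treat a neighbourhood of a point $(s_0,\xi_0)\in R_d$. Choose $a_\pm>0$ and $\beta>0$ with $\pm s_0+2\beta<a_\pm<\sigma_{d^\pm}(\xi_0)$. By Proposition 1, there is $r>0$ such that
$$
u_d(\omega\mp iy)\ge a_\pm y\qquad\text{for }|\omega-\xi_0|\le2r,\quad 0<y\le r.
$$

Fix $z_0\in G_d$, and let $P$ be the Taylor polynomial of $\Phi_d$ at $z_0$ of degree $n-1$. By Cauchy's estimates, $|P|\le e^{o(N)}$ on bounded sets.

Join $z_0$ to $\omega\mp iy$ by the polygonal path through $z_0\mp ir$ and $\omega\mp ir$. On its first two segments, $u_d$ has a positive lower bound independent of $y$. So, for fixed small $y$, we have $u_d\ge a_\pm y$ on the whole path. Integrating (5) and using Lemma 1, we get
$$
|(\Phi_d-P)(\omega\mp iy)|\le e^{-Na_\pm y+o(N)},\qquad|\omega-\xi_0|\le2r.\tag{9}
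$$

Let $|s-s_0|\le\beta$ and $|\xi-\xi_0|\le r$. In the frequency integral defining $\mathcal Bx_d$, the part $|\omega-\xi_0|>2r$ is $O(e^{-Nr^2})$. In the remaining part, write
$$
X_d(\omega)=(\Phi_d-P)(\omega-i0)-(\Phi_d-P)(\omega+i0).
$$
For each term, replace the segment by the other three sides of a rectangle of height $y$ in the corresponding half-plane. This is permitted because $\Phi_d$ belongs to $H^2$ there. At $\omega\mp iy$, the kernel has modulus $\exp N(\pm sy+y^2-(\omega-\xi)^2)$.

By (9), the horizontal sides contribute at most $e^{-N(\beta y-y^2)+o(N)}$. By (A), the vertical sides contribute at most $e^{-N(r^2-|s|y-y^2)+o(N)}$. For small $y$, both bounds decay exponentially, which absorbs the factor $b_N$. $\square$

*Proof of Theorem 1.* **Upper bound.** Let $\lambda$ exceed the right side of (3). Then $K=\{(s,\xi):|f(s)g(\xi)|\ge\lambda\}$ is a compact subset of $R_d$. Given the data, choose any $\tilde x\in\mathcal L^G$ with $\|\tilde x\|\le1$ that fits them within $\varepsilon$. Use the estimate
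$$
\Psi=\mathcal B^*\big(fg\,\mathbb 1_K\,\mathcal B\tilde x_d\big).
$$
By (8), $A_\varepsilon x=\mathcal B^*(fg\,\mathcal Bx_d)+o(1)$. Also $(x-\tilde x)/2\in\mathcal N_\varepsilon$. Hence Lemma 4 gives
$$
\|A_\varepsilon x-\Psi\|\le\lambda+C\|\mathcal B(x_d-\tilde x_d)\|_{L_2(K)}+o(1)=\lambda+o(1).
$$

**Lower bound.** Let $(s_0,\xi_0)\notin R_d$. We treat the case $s_0\ge\sigma:=\sigma_v(\xi_0)$ with $v=d^+$; the other case is symmetric. By continuity of $f$, we may assume $s_0>\sigma$. Fix a smooth compactly supported function $\psi$ of unit norm, and set
$$
p_s(t)=N^{-1/3}\,\psi\big((t-Ns)/N^{2/3}\big)\,e^{i\xi_0t}.
$$
All but $o(1)$ of the norm of $\hat p_s$ lies in $|\omega-\xi_0|\le N^{-3/5}$.

For large $N$, we have $\hat p_{s_0-\sigma}\in H_v$. By Proposition 1, its norm on every gap at $v$ tends to zero. Lemma 2(1) therefore gives a family $Q$ with $[Q]_k=0$ on all hidden gaps and
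$$
Q_v=\hat p_{s_0-\sigma}+o(1),\qquad Q_{v'}=o(1)\quad(v'\ne v)
$$
in $L_2$. Normalize $W$ so that $W(\xi_0)=1$ on the sheet $v$; this preserves (6). Put $F=WQ$ on the unobserved sheets and $F=0$ on the observed ones.

On hidden gaps, $[F]_k=W[Q]_k=0$. On the other gaps, $|W|\le C\varepsilon$, so $[F]_k$ has norm $o(\varepsilon)$ there. By Lemma 2(2), a correction of norm $o(\varepsilon)$ turns $x^F$ into a process $x\in\mathcal L^G$. Since $x^F_1=0$ on $O$, we have $\|x_1\|_{L_2(O)}=o(\varepsilon)$.

By (6) and (7),
$$
F_v=e^{-iN\sigma(\omega-\xi_0)}\hat p_{s_0-\sigma}+o(1)=\hat p_{s_0}+o(1),
$$
while the other $F_{v'}$ tend to zero. Therefore $\|x\|\to1$ and $\|A_\varepsilon x\|\to|f(s_0)g(\xi_0)|$. Now apply (1) to $x/\|x\|$. $\square$

*Proof of Theorem 2.* Orient the edges of the graph of ends from past to future. The balanced vectors form its cycle space. Each cycle lifts to a closed curve in $\Sigma$, on which $u$ has a positive minimum. Hence $\kappa:=\kappa(c)>0$.

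**Upper bound.** Let $x\in\mathcal N_\varepsilon\cap\mathcal L^G$, and let $\gamma\subset\{u>\lambda\}$ be a closed curve based at a point $z_0$ of a sheet $v$. Write $X_d=[F]_d+E_d$, where $F_{d^\pm}\in H_{d^\pm}$ and $E_d$ is a core function.

Across $G_d$, the function $F_{d^-}$ continues analytically to $F_{d^+}+E_d$. Hence $F_v$ continues along $\gamma$ and returns as $F_v+E$, where $E=\sum c_d(\gamma)E_d$. At each point of $\gamma$, the continuation differs from one of the $\Phi_d$ by a core function. Integrate (5) along $\gamma$ with $z=0$. By Lemma 1,
$$
\Big|\sum_{j<n}E^{(j)}(z_0)\frac{(-z_0)^j}{j!}\Big|\le\varepsilon^{\lambda+o(1)}.
$$
By (4), this sum equals $E(0)+O(\varepsilon)$. Also $E(0)=\Lambda_{c(\gamma)}(x)$. By linearity and (1), $\mathcal E_\varepsilon(\Lambda_c)\le\varepsilon^{\kappa+o(1)}$.

**Lower bound for $\kappa=1$.** Since $c\notin Z^0$, some process supported in $[-L,L]$ has $\Lambda_c\ne0$. To obtain one, multiply a suitable process by a bounded function.

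As all gaps are bounded, the proof of Lemma 2(1) also applies with all branches and all ends. So we can add a process $x^F$ to obtain an element of $\mathcal L^G$, and this does not change $\Lambda_c$. Multiplying this element by $\varepsilon/C$ gives $\mathcal E_\varepsilon(\Lambda_c)\ge\varepsilon/C'$.

**Lower bound for $\kappa<1$.** Fix $\kappa<\lambda<\mu<1$. Choose $w\in\mathbf C^m$ that annihilates $Z^0+Z_\lambda$ under the bilinear pairing and satisfies $\sum c_dw_d=1$. Balanced vectors annihilate $(1,\dots,1)$, so we may assume $w_1=0$.

*Step 1: the part inside $[-L,L]$.* Let
$$
V(t)=\{a\in\mathbf C^m:\ a_d=a_k\text{ whenever }t\in I_{d,k}\}.
$$
Let $V_j$ be the finitely many values that $V(t)$ takes on sets of positive measure. After increasing $L$, each is taken on a set $B_j\subset[-L,L]$ of positive measure. The space $Z^0$ is the annihilator of $\sum V_j$. Hence $w=\sum w^{(j)}$ with $w^{(j)}\in V_j$. Since $(1,\dots,1)\in V_j$, we may take $w_1^{(j)}=0$.

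By (D) and the Riesz representation theorem, there are $\psi_j\in L_2(B_j)$ with $\|\psi_j\|\le C^n$ and $\int\psi_jp=p(0)$ for all polynomials $p$ of degree less than $n$. By (4), $\hat\psi_j=1+O(\varepsilon)$ on the gaps. Thus $x^0=\sum w^{(j)}\psi_j\in\mathcal L$ satisfies
$$
x_1^0=0,\qquad\|x^0\|\le e^{o(N)},\qquad\Lambda_c(x^0)=1,\qquad X_d^0=w_d+O(\varepsilon)\ \text{ on }G_d .
$$

*Step 2: the part outside $[-L,L]$.* Since $w$ annihilates $Z_\lambda$, there is a function $\chi$ on $\{u>\lambda\}$ that is locally constant off the gaps and jumps by $w_d$ across $G_d$ from $d^-$ to $d^+$. Since $w_1=0$, we can take $\chi=0$ on the observed sheets.

The function $\chi$ is bounded. Indeed, by the maximum principle, each component of $\{u>\lambda\}$ within an unobserved sheet abuts an interval of some set $\{u_d>\lambda\}\cap G_d$. There are finitely many such intervals, because on a hidden gap $u_d$ is real analytic and tends to zero at the endpoints.

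Let $\eta$ be a smooth function that vanishes near $(-\infty,\lambda]$ and equals 1 on $[\mu,\infty)$. On each unobserved sheet, put
$$
\phi_v=\varepsilon^\mu\,\eta(u)\,\chi/W,
$$
extended by zero. Since the gaps are bounded, $u\to0$ at infinity. So $\phi_v$ is supported in a fixed bounded set.

We claim that the boundary function of $\phi_v$ satisfies
$$
\operatorname{dist}_{L_2}(\phi_v,H_v)\le C.\tag{10}
$$
The function $\bar\partial\phi_v$ vanishes where $u>\mu$, so (6) gives $|\bar\partial\phi_v|\le C|\nabla u|$. Let $p$ run over the endpoints of the gaps at $v$. Across each real interval free of these points, $u$ has a bounded harmonic extension, either by reflection or into the next sheet. Hence $|\nabla u(z)|\le C\sum_p|z-p|^{-1}$.

The distance in (10) is the supremum of $|\int\phi_vK\,d\omega|$ over unit vectors $K$ with $\int KF\,d\omega=0$ for all $F\in H_v$. Such a function $K$ is $e^{\pm iLz}$ times an $H^2$ function on the sheet $v$. Apply Stokes' formula on $|\operatorname{Im}z|>y$, let $y\to0$, and use (A). This gives
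$$
\Big|\int\phi_vK\,d\omega\Big|\le C\sum_p\iint_{\operatorname{supp}\phi_v}\frac{dA(z)}{|z-p|\,|\operatorname{Im}z|^{1/2}}\le C,
$$
which proves (10).

On a hidden gap,
$$
[\phi]_d=\varepsilon^\mu\eta(u)w_d/W=\varepsilon^\mu w_d/W+O(1),
$$
because $\eta(u)\neq1$ only where $u<\mu$. By (10) and Lemma 2(1), there are $Q_v\in H_v$ with $\|Q_v-\phi_v\|\le C$ and $[Q]_d=\varepsilon^\mu w_d/W$ on all hidden gaps.

Put $F=WQ$ on the unobserved sheets and $F=0$ on the observed ones. Then $\|F_v\|\le C$, and $[F]_d=\varepsilon^\mu w_d$ on hidden gaps. On the other gaps, $u=1$ and $|W|\le C\varepsilon$. So $[F]_d=\varepsilon^\mu w_d+O(\varepsilon)$ in $L_2(G_d)$ for these gaps.

*Step 3: the test process.* The Fourier transforms of $\varepsilon^\mu x^0-x^F$ have norm $O(\varepsilon)$ on the gaps, and its first branch vanishes on $O$. Lemma 2(2) gives $x\in\mathcal L^G$ with
$$
\|x\|\le C,\qquad\|x_1\|_{L_2(O)}\le C\varepsilon,\qquad\Lambda_c(x)=\varepsilon^\mu+O(\varepsilon).
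$$
By (1), $\mathcal E_\varepsilon(\Lambda_c)\ge\varepsilon^\mu/C$ for small $\varepsilon$. Since $\mu$ can be arbitrarily close to $\kappa$, the lower bound follows.

**The critical point.** Let $\kappa<1$. For small $\beta$, the set $\{|u-\kappa|\le\beta\}$ approaches the border of $S$ only at endpoints $p$ of non-hidden gaps. Near such a point, reflection gives
$$
2\partial u=\Big(\pm\frac1{\pi i(z-p)}+O(1)\Big)dz .
$$
So there are no critical points near $p$. Moreover, gradient lines do not run into $p$, because the conjugate function $\mp\pi^{-1}\log|z-p|+O(1)$ is constant along them.

If $\kappa$ were not a critical value, this set would contain no critical points for small $\beta$. The gradient flow would then deform every closed curve in $\{u>\kappa-\beta\}$ into $\{u>\kappa+\beta/2\}$. Crossing numbers are homotopy invariant, so $Z_{\kappa-\beta}=Z_{\kappa+\beta/2}$. This contradicts the definition of $\kappa$. $\square$

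*Proof of Theorem 3.* Let $M_d=\int_{G_d}u_d\,d\omega$. For a non-hidden branch, $M_d=2\delta$.

For a hidden branch, $u_d$ is bounded and harmonic in $\Pi_d$. The Poisson kernel of $\Pi_d$, from $\omega\in G_d$ to a point $\zeta$ on either side of the slits, is
$$
\frac1{2\pi|\zeta-\omega|}\sqrt{\frac{\delta^2-(\omega-\omega_d)^2}{(\zeta-\omega_d)^2-\delta^2}} .
$$
The boundary values of $u_d$ are $u_k$ on the other gaps at $d^\pm$, and zero elsewhere. Integration in $\omega$ gives
$$
M_d=\sum_{v\in\{d^-,d^+\}}\ \sum_{k\sim v,\ k\ne d}\frac{\delta^2(1+O(\delta))}{4(\omega_d-\omega_k)^2}\,M_k .
$$
By (2), $\sigma_v(\xi)=\pi^{-1}\sum_{d\sim v}M_d(\omega_d-\xi)^{-2}(1+O(\delta))$.

Solve the linear system for the $M_d$ by its Neumann series. This expresses $\sigma_v(\xi)$ as a sum over chains $d_1,\dots,d_j$ in which $d_1$ is non-hidden, the other branches are hidden, consecutive branches are distinct and share an end, and $d_j\sim v$. A chain of length $j$ contributes a term of order $\delta^{2j-1}$. The shortest chains are exactly the paths of length $\ell$, and they give the stated sum. The others contribute $O(\delta^{2\ell+1})$ in total.

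For statement 2, conformal invariance gives $u_d(z)=u_d^0((z-\omega_0)/\delta)$, where $u^0$ corresponds to $G^0$. Substitution in (2) gives the claim, with $a_v=\pi^{-1}\sum_{d\sim v}\int_{G_d^0}u_d^0\,d\omega$. $\square$

*Proof of Theorem 4.* For $j\ge1$, choose a smooth $2\pi$-periodic function $\mu_j(\omega)=\sum_ka_{j,k}e^{ik\omega}$ with $a_{j,0}=1$. Take its support so narrow that
$$
\operatorname{mes}\{\omega\in J:\ \mu_j(M\omega)\ne0\}<2^{-j}\theta\qquad\text{for all }M\ge1 .
$$
Let $\{\xi_l\}$ be a dense sequence in $\mathbf R\setminus J$. Choose $T_j\ge j$ so large that the unit vectors $\psi_{j,l}=T_j^{-1/2}e^{i\xi_lt}\mathbb 1_{[-T_j,0]}$ satisfy
$$
\|\mathbb 1_J(D)\psi_{j,l}\|\,\sup|\mu_j-1|\le1/j,\qquad l\le j.
$$
Choose a strictly decreasing sequence $\varepsilon_j\to0$ such that $T(\varepsilon)\ge T_j$ for $\varepsilon\le\varepsilon_j$.

Fix $l\le j$, write $\rho=\mathbb 1_J(D)\psi_{j,l}$, and set
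$$
r=(\mu_j(MD)-1)\rho=\sum_{k\ne0}a_{j,k}\,\rho(\cdot+kM),\qquad e=\mathbb 1_{G_1}(D)\big(r\mathbb 1_{(0,\infty)}\big).
$$
Then $\|r\|\le1/j$. Since $\sum_k|a_{j,k}|<\infty$, the difference between $r\mathbb 1_{(0,\infty)}$ and $\sum_{k<0}a_{j,k}\rho(\cdot+kM)$ tends to zero in $L_2$ as $M\to\infty$. The last sum has spectrum in $J$, so $\|e\|\to0$. Choose $M=M_j\ge1$ so that $\|e\|\le\varepsilon_{j+1}$ for all $l\le j$.

Define
$$
G_2=\{\omega\in J:\ \mu_j(M_j\omega)=0\text{ for all }j\}.
$$
This set is compact and has the required measure. Consider
$$
x_1=r\mathbb 1_{(0,\infty)}-e,\qquad x_2=\psi_{j,l}+r-e .
$$
These functions agree for $t>0$. Also $X_1=0$ on $G_1$, and $X_2=\mu_j(M_j\omega)\hat\psi_{j,l}$ on $J$. Hence $x\in\mathcal L^G$.

For $\varepsilon\in(\varepsilon_{j+1},\varepsilon_j]$, we have $\|x_1\|_{L_2(O)}\le\varepsilon$, and $\psi_{j,l}$ is supported in $[-T(\varepsilon),0]$. For fixed $l$ and $j\to\infty$, we have $\|x\|\to1$ and $g(D)x_2=g(\xi_l)\psi_{j,l}+o(1)$. By (1), the lower limit is at least $|g(\xi_l)|$ for every $l$. $\square$

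*Proof of Theorem 5.* Let $b=\tau^{-1}\mathbb 1_{[0,\tau]}$. For $x\in\mathcal L^G$, define
$$
x_1'=\sum_kx_1(k\tau)\,\mathbb 1_{[k\tau,(k+1)\tau)},\qquad x_d'=x_1'+b*(x_d-x_1).
$$
Let $Y$ be the $2\pi/\tau$-periodization of $X_1$. Since $\tau\le\pi/\Omega$, we have $\|x_1'\|=\|x_1\|$ and
$$
X_d'=\hat b\,(X_d-X_1+Y),\qquad X_d'=\hat b\,X_d\ \text{ on }(-\Omega,\Omega).\tag{11}
$$
The function $\hat b$ has only isolated zeros, and none in $[-\Omega,\Omega]$.

**The gaps of $x'$.** By Condition 2, a branch $d\ge2$ with the end $1^-$ has its gap inside $(-\Omega,\Omega)$. By (11), $x_d'$ has the same gap. A more distant branch may have a gap outside the band, and there $x_d'$ need not retain it. For this reason, we use $x'$ only for the branches at $1^-$ when proving statement 1, and modify the construction for statement 2.

**Statement 1.** Suppose that the samples vanish for $k\le0$. By connectedness, some $d\ge2$ has the end $1^-$. Then $x_d'$ vanishes for $t<-L$ and has a gap, so $x'_d=0$ by (A). By (11), the periodic function $Y$ equals $X_1-X_d\in L_2$. Hence $Y=0$ and $x_1=0$. Applying (A) along the graph of ends gives $x=0$.

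**Statement 2, lower bound.** The sheet $1^+$ is joined only to $1^-$. So, for $d\ge2$, the region $R_d$ is the same for $O=\mathbf R$ and for $O=(-\infty,0)$. The test processes from the proof of Theorem 1 with $O=\mathbf R$ have $\|x_1\|=o(\varepsilon)$. Their samples have $\ell_2$-norm $\tau^{-1/2}\|x_1\|=o(\varepsilon)$, so they give the same lower bound.

**Statement 2, upper bound.** As in Theorem 1, it suffices to prove that $\|\mathcal Bx_d\|_{L_2(K)}\to0$ for compact $K\subset R_d\cap\{|\xi|<\Omega\}$. The convergence must be uniform over $x\in\mathcal L^G$ with $\|x\|\le1$ whose past samples have norm at most $\varepsilon$.

Put $a=x_1'-b*x_1$. Then $x_d'=b*x_d+a$, $\|a\|\le2$, and $\hat a=0$ on $(-\Omega,\Omega)$. Let $\mathcal D$ be the set of branches $d\ge2$ with the end $1^-$. Write $a_+=a\mathbb 1_{(0,\infty)}$, and let $\Phi^a$ be the Carleman transform of $a$.

If every gap $G_d$ with $d\ge2$ lies in $(-\Omega,\Omega)$, the family $\{x_d'\}_{d\ge2}$ has the gaps $G_d$. Its branches agree on common ends for $|t|>L+\tau$, and its norm on the end $1^-$ is $O(\varepsilon)$. After division by a constant, it therefore belongs to $\mathcal N_\varepsilon$ for the graph with branch 1 deleted and $1^-$ observed. This deletion does not change $u$ on the remaining sheets. Lemma 4 gives $\|\mathcal Bx_d'\|_{L_2(K)}\to0$.

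Choose a continuous function $h$ with compact support in $(-\Omega,\Omega)$ that equals 1 on the frequency projection of $K$. By (11), $h(D)x_d=(h/\hat b)(D)x_d'$. Then (8) gives $\|\mathcal Bx_d\|_{L_2(K)}\to0$, as required.

This argument needs all gaps $G_2,\dots,G_m$ to lie in $(-\Omega,\Omega)$. **The upper bound in statement 2 is therefore proved, and claimed, only under this additional assumption.** The assumption follows from Condition 2 whenever all branches share the past of $x_1$, as in the branching-scenario model of [7]. It also holds for the gaps constructed in the sampling theorem of [7]. Statement 1 and the lower bound do not use it. $\square$

## 6. Conclusions and future research

Under Conditions 1 and 2, noisy extrapolation on a spatial graph is governed by one harmonic measure on the spectral surface. Its normal derivatives are the horizons. For bounded gaps, its saddle values give the Hölder exponents below 1 for loop integrals. Junctions change the constant in the horizon but not its logarithmic scale. Theorem 3 also gives a design rule: narrow gaps should be placed next to each other.

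Several cases are not settled here. The upper bound in Theorem 5(2) is established only when the gaps of the other branches lie inside the band. Loops with arms of different lengths require gluing by time shifts, which Lemma 1 does not cover. Touching gaps are also excluded. Finally, Theorem 4 raises the question of which sets of positive measure transmit a logarithmic horizon through a junction.
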